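\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\uB}{\underline{B}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bcdeg}{\texttt{BCDEG}}
\newcommand{\bcs}{\texttt{BCS}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Near-Optimal Linear Rates for Block-Coordinate\\ Fisher Market Dynamics via Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamics for linear Fisher markets with $n$ buyers and $m$ items in which each iteration updates one randomly drawn item. Nan, Gao and Kroer proved that block-coordinate descent on the Eisenberg--Gale program converges linearly with rate $1/(m\kappa)$. Here $\kappa\ge n$ contains a squared Hoffman constant and is unbounded even over $2\times2$ markets. We give item-by-item dynamics, with the same amortized cost per iteration up to a logarithm, for which $m\kappa$ is replaced by $(m+n^2\sqrt m)\log^{5/2}(m\kappa)$. For $m\ge n^4$ this is a polylogarithmic number of passes over the market per digit of accuracy. After a polylogarithmic burn-in, the rate does not depend on the valuations. The main tool is a rule for computing sampling probabilities from sorted lists of exchange rates between buyers. With uniform draws we obtain $mn$ in place of $m+n^2\sqrt m$, and we show that this is optimal for local dynamics when $m>n$, up to logarithmic factors.
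\end{abstract}

\section{Introduction}

A Fisher market equilibrium consists of prices and an allocation under which every buyer purchases a best affordable bundle and every item sells out. Such equilibria underlie fair division mechanisms and budget pacing in auctions. In these applications the items may far outnumber the buyers, so a pass over all valuations is expensive. This makes it attractive to update one item at a time.

Nan, Gao and Kroer \cite{NGK23} introduced such a method, \bcdeg. It draws an item uniformly and takes a projected gradient step on that item's allocation. Their main theorem \cite[Theorem~1]{NGK23} states that the expected Eisenberg--Gale (EG) gap decreases like $(1-\rho)^k$, where
\[
\rho=\min\Big\{\frac1{m\kappa},\frac1m\Big\},\qquad \kappa=\frac{L_{\max}\theta^2}{\mu},
\]
and $\theta$ is a Hoffman constant. The second term in the minimum corresponds to constant progress per pass. It is never attained, because $\kappa\ge n$ in every market (Lemma~\ref{lem:dist}). Near-ties in the valuations make $\kappa$ arbitrarily large, and \bcdeg\ is then arbitrarily slow (Proposition~\ref{prop:slow}). We ask how close block-coordinate dynamics can come to the rate $1/m$ for arbitrary valuations.

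\paragraph{Summary of contribution.}
We propose \emph{block-coordinate scaling} (\bcs), with two sampling rules. Theorem~\ref{thm:main} gives the following rates.
\begin{center}
\begin{tabular}{ll}
\toprule
Method & $1/\rho$, up to an absolute constant\\
\midrule
\bcdeg\ \cite{NGK23} & $m\kappa$\\
Restarted accelerated coordinate descent \cite{FQ20} on EG & $m\sqrt\kappa$\\
\bcs, uniform rule & $mn\log^{5/2}(m\kappa)$\\
\bcs, order-book rule & $(m+n^2\sqrt m)\log^{5/2}(m\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
The theorem also gives a bound that does not involve the valuations, for relative error $\epsilon$ in \emph{every} price and utility. For $m\ge n^4$ this bound is $\tilde O(m)$ iterations and $\tilde O(nm)$ operations, which is within logarithmic factors of reading a dense input. Theorem~\ref{thm:local} shows that local dynamics with uniform draws need $\Omega(mn)$ iterations.

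The main new step is Lemma~\ref{lem:weights}. Before a regularized subproblem is solved, it bounds how far each item will move, and the sum of these bounds does not grow with $m$.

\paragraph{Preliminaries and notation.}
There are $n\ge2$ buyers and $m\ge2$ items in unit supply. The budgets $B_i>0$ sum to one, and $\uB=\min_iB_i$. The valuation matrix $v\ge0$ has no zero row or column. The EG program minimizes
\[
F(x)=-\sum_iB_i\log u_i(x),\qquad u_i(x)=\sum_jv_{ij}x_{ij},
\]
over $x\ge0$ with $\sum_ix_{ij}\le1$ for all $j$. Its optimal value is $F^*$, and its minimizers are the equilibrium allocations \cite{EG59}. The equilibrium prices $p^*>0$ and utilities $u^*$ are unique. The prices sum to one, so $B_i\|v_i\|_1\le u_i^*\le\|v_i\|_1$. Put $y_i^*=\log(B_i/u_i^*)$.

We work with bids, as in Shmyrev's program \cite{Shm09}. Let $E=\{(i,j):v_{ij}>0\}$, and let $a_{ij}=\log v_{ij}$ on $E$. A bid matrix $b\ge0$ vanishes off $E$. It has columns $b_j\in\RR^n$, prices $p_j(b)=\sum_ib_{ij}$ and spending $s(b)=\sum_jb_j$. Given $c\in\RR^E$ and $y\in\RR^n$, we call $(b,y)$ \emph{consistent with $c$} if
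\begin{equation}\label{eq:cons}
c_{ij}+y_i\le\log p_j(b)\quad\text{for all }(i,j)\in E,\qquad\text{with equality if }b_{ij}>0.
\end{equation}
The equilibrium bids $(p_j^*x^*_{ij})$ form the set $\mathcal B^*$ of all $b$ such that $s(b)=B$ and $(b,y^*)$ is consistent with $a$.

Bids with positive prices induce the allocation $x_{ij}=b_{ij}/p_j(b)$. They form an \emph{$\epsilon$-equilibrium} if all the ratios $p_j(b)/p_j^*$, $u_i(x)/u_i^*$ and $s_i(b)/B_i$ lie in $[e^{-\epsilon},e^\epsilon]$. This implies $F(x)-F^*\le\epsilon$.

The constants in $\kappa$ are those of \cite{GK20,NGK23}. The block smoothness constant is $L_{\max}=\max_{i,j}v_{ij}^2/(B_i\|v_i\|_1^2)$. The strong convexity modulus in the utilities is $\mu=\min_iB_i/\|v_i\|_1^2$. The only property of $\theta$ that we use is that each feasible $x$ lies within distance $\theta\|u(x)-u^*\|$ of an optimal allocation. Let $\gamma$ be the minimum of $1$ and the positive values of $\log p_j^*-a_{ij}-y_i^*$ over $E$. Our algorithm knows neither $\kappa$ nor $\gamma$.

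Norms are entrywise, and Euclidean if unmarked. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(m/(\uB\epsilon))$.

\section{Related Work}

Proportional response converges at rate $O(1/k)$ \cite{BDX11}, and its block version in \cite{NGK23} has the same order of convergence per pass. Projected gradient \cite{GK20} and the primal-dual method of Liu et al.\ \cite{LHL25} converge linearly, at rates governed by error-bound constants. Chen, Jiang and So \cite{CJS25} give a price adjustment process that needs $O(\epsilon^{-1/2})$ full passes, up to logarithms and instance constants. They also use the bang-per-buck gap $\gamma$, to recover exact prices. The best linear rate for item-by-item first-order updates that we know of comes from applying the restart scheme of Fercoq and Qu \cite{FQ20} to EG. It can be better than our bound when $\kappa$ is at most about $n^2$, but it grows polynomially in $\kappa$.

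Our construction uses several known ideas. The inner iteration is a version of the stochastic primal-dual methods of Zhang and Xiao \cite{ZX17} and Chambolle et al.\ \cite{CERS18}, including their square-root sampling. We reprove its rate for completeness. The outer schedule follows cost scaling \cite{GT90} and double scaling \cite{AGOT92}, and Lemmas~\ref{lem:flow} and~\ref{lem:prox} adapt proximity arguments from that literature. The $\epsilon$-relaxation method \cite{BPT97} extends cost scaling to convex flows, with a cost of at least nodes times arcs per phase in its bounds. Cole, Hertrich, Tao and V\'egh \cite{CHTV24} combine proximity with a first-order method to remove data-dependent Hoffman constants in linear programming, using polynomially many full gradient steps. Sorted lists for pairs of nodes appear in combinatorial algorithms for unbalanced transportation \cite{TN95,Bre08}. We are not aware of their earlier use to set stepsizes and sampling probabilities.

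Interior point methods also apply. The almost-linear-time framework for convex flows \cite{CKL22} is faster than our method when $m$ is well below $n^4$. For $m\ge n^4$, our bound has polylogarithmic factors in place of its $(nm)^{o(1)}$. The bound of Jiang, Li, Sidford and Zhang \cite{JLSZ26} is $m^{3/2}n^{1/2}$, up to logarithms, on dense markets with $m\ge n$. Ours is smaller when $m\gg n^{5/2}$.

\section{Block-Coordinate Dynamics for a Regularized Market}

The algorithm consists of \emph{stages}. A stage is given working log-valuations $c\in\RR^E$, a bid matrix $\bar b$ called the \emph{center}, a vector $\bar y\in\RR^n$, and positive numbers $\tau,\zeta,\sigma_1,\dots,\sigma_m$. For a column of bids $\beta$ on item $j$, with $p=\sum_i\beta_i$, define
\[
f_j(\beta)=p\log p-p-\inp{c_j}{\beta},\qquad
\phi_j(\beta)=f_j(\beta)+\frac{\sigma_j}2\|\beta-\bar b_j\|^2.
\]
Both functions are $+\infty$ unless $\beta\ge0$ and $\beta$ vanishes off $E$. Condition \eqref{eq:cons} says exactly that $y\in\partial f_j(b_j)$ for all $j$. The stage approximately solves
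\begin{equation}\label{eq:stage}
\min_b\ \sum_j\phi_j(b_j)-\inp{\bar y}{s(b)}+\frac1{2\tau}\|s(b)-B\|^2 .
\end{equation}
Define the \emph{response} of item $j$ to $y$, and the \emph{residual}, by
\[
T_j(y)=\argmin_\beta\ \phi_j(\beta)-\inp y\beta,\qquad r(y)=s(T(y))-B+\tau(y-\bar y).
\]
Let $b^\circ$ be the unique solution of \eqref{eq:stage}, and let $y^\circ=\bar y+(B-s(b^\circ))/\tau$. Then $b^\circ=T(y^\circ)$ and $r(y^\circ)=0$. Write
\[
d=b^\circ-\bar b,\qquad \pi^\circ_j=\sigma_jd_j .
\]
By optimality, $(b^\circ,y^\circ)$ is consistent with $c-\pi^\circ$. Thus the regularizer acts as a perturbation of the valuations.

Algorithm~\ref{alg:stage} draws item $j$ with probability $\ell_j/N$, where
\[
\ell_j=1+(\tau\sigma_j)^{-1/2},\qquad N=\sum_j\ell_j .
\]
Every draw, in either loop, counts as one iteration.

\begin{algorithm}[ht]
\caption{One stage}\label{alg:stage}
\KwIn{$c,\bar b,\bar y,\tau,\zeta,\sigma$}
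$b\gets\bar b$, \ $y\gets\bar y$, \ $K\gets\lceil N\log(4m)\rceil$\;
\Repeat{every item was drawn in the second loop and $\|r(y)\|\le\tau\zeta$}{
 \For{$K$ iterations}{
  $y\gets y+\frac1{2N-1}\big(\bar y-y+(B-s(b))/\tau\big)$\;
  draw $j$ and set $b_j^+\gets\argmin_\beta\ \phi_j(\beta)-\inp y\beta+\sigma_j(\ell_j-1)\|\beta-b_j\|^2$\;
  $y\gets y-(b_j^+-b_j)/(2\tau\ell_j)$, \ $b_j\gets b_j^+$\;
 }
 \For{$K$ iterations}{draw $j$ and record $T_j(y)$, leaving $b$ and $y$ unchanged\;}
}
\Return $(T(y),y)$ and the matrix $\pi$ with columns $\pi_j=\sigma_j(T_j(y)-\bar b_j)$\;
\end{algorithm}

\paragraph{Convergence analysis.}
Let $\|b\|_\sigma^2=\sum_j\sigma_j\|b_j\|^2$. Let $V=\|b-b^\circ\|_\sigma^2+\tau\|y-y^\circ\|^2$, with initial value $V_0$. All proofs are in the appendix.

\begin{lemma}\label{lem:contract}
Each iteration of the first loop satisfies $\EE[V^+\mid b,y]\le(1-1/N)V$.
\end{lemma}

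Let $G$ be geometric, with $\Pr[G>g]=2^{-g}$ for integers $g\ge0$. A stage has \emph{scale} $U$ if, given the past, its number of iterations is stochastically dominated by $UG$.

\begin{lemma}\label{lem:stage}
The output $(T(y),y)$ is consistent with $c-\pi$, and $\|\pi-\pi^\circ\|_\infty\le\zeta$. The stage has scale $O(N\log Q)$, where $Q=N^4\big(1+V_0/(\tau\zeta^2)\big)$.
\end{lemma}

\section{Importance Sampling from Order Books}

A large $\sigma_j$ makes the stage fast, while a small $\sigma_j$ keeps the perturbation $\sigma_jd_j$ small. We set $\sigma_j=\zeta/w_j$, and we want the weight $w_j$ to be an upper bound on $\|d_j\|_\infty$ that can be computed in advance.

Treat the seller as participant $0$. Put $\bar p=p(\bar b)$, $p^\circ=p(b^\circ)$ and $d_{0j}=\bar p_j-p_j^\circ$, so that $\sum_{i=0}^nd_{ij}=0$. The outer algorithm will supply a number $\Delta$ that is meant to bound each participant's turnover:
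\begin{equation}\label{eq:turnover}
\sum_j|d_{ij}|\le\Delta/3\qquad(i=0,1,\dots,n).
\end{equation}
The \emph{uniform rule} is $w_j=\Delta$. It has total weight $m\Delta$ and draws items uniformly.

For the second rule, take each ordered pair $(i,l)$ of distinct participants. We mark the best ways for $l$ to replace $\Delta$ units of $i$'s money. The marks $q_j^{il}\in[0,\Delta]$ are as follows, with $e^{c_{ij}}=0$ off $E$.
\begin{itemize}
\item If $i,l\ge1$, list the items with $\bar b_{ij}>0$ and $v_{lj}>0$ by decreasing $c_{lj}-c_{ij}$. Go down the list setting $q_j^{il}=\bar b_{ij}$, until the total reaches $\Delta$ or the list ends. The last mark may be partial. All other marks are zero.
\item Set $q_j^{0l}=(e^{c_{lj}+\lambda}-\bar p_j)^+$, with $\lambda$ chosen so that the total is $\Delta$.
\item If $s_i(\bar b)\le\Delta$, set $q^{i0}_j=\bar b_{ij}$. Otherwise set $q_j^{i0}=\min\{\bar b_{ij},(\bar p_j-e^{c_{ij}+\lambda})^+\}$, with $\lambda$ chosen so that the total is $\Delta$.
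\end{itemize}
Each $\lambda$ exists by continuity. The \emph{order-book rule} is
\[
w_j=\min\Big\{\Delta,\ \frac\Delta m+\sum_{i\ne l}q_j^{il}\Big\}.
\]
Its total weight is at most $(1+n(n+1))\Delta\le2n^2\Delta$, whatever the number of items. Under both rules, $\Delta/m\le w_j\le\Delta$.

\begin{lemma}\label{lem:weights}
Let $\sigma_j=\zeta/w_j$ under either rule. If \eqref{eq:turnover} holds, then $\|\pi^\circ\|_\infty\le\zeta$.
\end{lemma}

\section{Block-Coordinate Scaling Algorithm}

Algorithm~\ref{alg:bcs} runs in \emph{phases}. Each phase halves a bound $R$ on $\|\bar y-y^*\|_\infty$. An \emph{attempt} at a phase runs $S$ stages, halving $\tau$ each time, and absorbs each perturbation into $c$. The number $S$ is found by doubling. We write $x^k$ for the allocation most recently posted after $k$ iterations.

\begin{algorithm}[ht]
\caption{Block-Coordinate Scaling (\bcs)}\label{alg:bcs}
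$R\gets R_0:=\log(e/\uB)$, \ $\tau_*\gets\uB/(24R_0)$, \ $\bar y_i\gets-\log\|v_i\|_1$, \ $b^{\rm out}\gets0$\;
post the allocation $x_{ij}=B_i$\;
\For{phase $1,2,\dots$}{
 \For{$S=1,2,4,\dots$, until an attempt is completed}{
  $c\gets a$, \ $\bar b\gets b^{\rm out}$, \ $\zeta\gets R/(16nS)$\;
  \For{$\tau=2^{S-1}\tau_*,\dots,2\tau_*,\tau_*$}{
   $\Delta\gets24n\tau R$; compute the weights $w_j$ and set $\sigma_j\gets\zeta/w_j$\;
   obtain $(b,y)$ and $\pi$ from Algorithm~\ref{alg:stage}\;
   \lIf{$\|\pi\|_\infty>2\zeta$}{abandon this attempt}
   $c\gets c-\pi$, \ $\bar b\gets b$\;
  }
 }
 $b^{\rm out}\gets\bar b$, \ $\bar y\gets y$, \ $R\gets R/2$; post $b^{\rm out}$ and its allocation\;
}
\end{algorithm}

Under the order-book rule we also cancel all cycles in the support of each new center. This preserves prices, spending and consistency, and it makes the marks cheap to compute (Appendix~\ref{app:impl}).

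\paragraph{Convergence analysis.}
The next lemma supplies the turnover bound.

\begin{lemma}\label{lem:flow}
Suppose $(\bar b,\hat y)$ is consistent with $c$, and let $\hat r=s(\bar b)-B+\tau(\hat y-\bar y)$. Then, for any positive $\sigma$, we have $\sum_j|d_{ij}|\le2\|\hat r\|_1$ for $i=0,\dots,n$.
\end{lemma}

The following error bound takes the place of Hoffman's inequality. Its constants do not involve the valuations.

\begin{lemma}\label{lem:prox}
Let $(b,y)$ be consistent with $c$. If $\|c-a\|_\infty\le\delta$ and $\|s(b)-B+\tau(y-y^*)\|_\infty\le2\tau R$, then
\[
\|y-y^*\|_\infty\le2n\delta+2R\min\{1,(1+2R)\tau/\uB\}.
\]
\end{lemma}

From now on, let
\[
\Gamma=mn\ \text{ under the uniform rule},\qquad \Gamma=m+n^2\sqrt m\ \text{ under the order-book rule}.
\]
At the start of a phase, let $D$ be the distance from $b^{\rm out}$ to $\mathcal B^*$, and put
\[
S^*=1+\Big\lceil\log_2\Big(1+\frac{mD}{R\tau_*}\Big)\Big\rceil .
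\]

\begin{lemma}\label{lem:phase}
Every phase starts with $\|\bar y-y^*\|_\infty\le R$ and has the following properties.
\begin{enumerate}
\item[(i)] A completed attempt ends with an $R$-equilibrium $b$, with $\|b\|_1\le2$ and $\|y-y^*\|_\infty\le R/2$.
\item[(ii)] An attempt with $S\ge S^*$ is never abandoned.
\item[(iii)] The first stage of an attempt has scale $O\big(\Gamma\sqrt S(\log(nmS)+S^*)\big)$. Each later stage has scale $O\big(\Gamma\sqrt S\log(nmS)\big)$.
\end{enumerate}
Hence the phase has at most $4S^*$ stages and takes $O\big(\Gamma(S^*)^{3/2}\log(nmS^*)\big)$ iterations in expectation.
\end{lemma}

The valuations affect this bound only through $D$, which appears inside a logarithm.

\begin{lemma}\label{lem:dist}
Every market has $\kappa\ge1/\uB\ge n$. Every phase has $D\le3$ and $D\le12Rm\sqrt\kappa$. If $R<\gamma/4$, then $D\le6nR$.
\end{lemma}

\begin{theorem}\label{thm:main}
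Run \bcs\ with either rule on any linear Fisher market.
\begin{enumerate}
\item[(a)] For all $k\ge0$,
\[
\EE[F(x^k)]-F^*\le5\log(e/\uB)\,(1-\rho)^k,\qquad \rho=\Omega\Big(\frac1{\Gamma\log^{5/2}(m\kappa)}\Big).
\]
\item[(b)] Let $\epsilon\in(0,1]$, $\Lambda=\log(m/\uB)$ and $\Lambda_\epsilon=\Lambda+\log(1/\max\{\epsilon,\gamma\})$. The posted bids become and remain an $\epsilon$-equilibrium after an expected number of iterations
\[
O\Big(\Gamma\Lambda^{5/2}\log\frac1\epsilon+\Gamma\Lambda_\epsilon^{5/2}\log(nm\Lambda_\epsilon)\Big).
\]
In particular, this number is $\tilde O(\Gamma)$ uniformly over all valuations.
\end{enumerate}
\end{theorem}

The second term in (b) stops growing once $\epsilon\le\gamma$. From then on, each halving of the error bound takes $O(\Gamma\Lambda^{5/2})$ expected iterations.

For $m\ge n$, an iteration costs $O(n\log m)$ amortized operations, including the computation of the weights. Here real arithmetic, $\exp$, $\log$ and the Lambert function have unit cost. The order-book rule therefore finds an $\epsilon$-equilibrium in $\tilde O(nm+n^3\sqrt m)$ expected operations.

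\section{Economic Interpretation of the Updates}

The interpretation of a projection as market clearing in \cite{NGK23} carries over to our updates. The item step of Algorithm~\ref{alg:stage} is
\begin{equation}\label{eq:bid}
b_{ij}^+=\left(\frac{\bar b_{ij}+(2\ell_j-2)b_{ij}+\sigma_j^{-1}(c_{ij}+y_i-\log p)}{2\ell_j-1}\right)^{\!+}\quad\text{for }(i,j)\in E,\qquad p=\sum_ib^+_{ij}.
\end{equation}
Here $e^{y_i}$ is buyer $i$'s pacing multiplier, and $e^{y_i+c_{ij}}$ is her paced value for the item. She bids more than a weighted average of her earlier bids exactly when this value exceeds the price. The seller picks the unique price that equals the sum of the resulting bids. A buyer lowers her multiplier when she commits more money, and underspending pushes it up between draws. Under the order-book rule, the items offered most often are those on which some pair of participants is closest to trading.

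\section{Lower Bounds}

A better analysis of \bcdeg\ with its prescribed stepsizes could not give Theorem~\ref{thm:main}(b).

\begin{proposition}\label{prop:slow}
For each $\epsilon\in(0,1/8]$ there is a $2\times2$ market with equal budgets on which \bcdeg, started at the proportional allocation with the stepsizes of \cite[Theorem~1]{NGK23}, has $F(x^k)-F^*\ge\epsilon$ for all $k\le1/(64\epsilon)$ and all draws.
\end{proposition}

Call a process \emph{local} if it has the following form. Every buyer and every item has a state. The initial state depends only on the participant's own valuations and budget, on $n,m,\uB,\epsilon$, and on shared randomness. Each iteration draws an item $j$ uniformly and independently. That item and the buyers with $v_{ij}>0$ update their states jointly, and everyone else may update privately. The bids on an item are determined by its state.

\begin{theorem}\label{thm:local}
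For $\epsilon\in(0,1]$, a local version of \bcs\ finds an $\epsilon$-equilibrium with probability at least $3/4$ in $\tilde O(mn)$ iterations. Conversely, let $m>n$ and $\epsilon\le1/(8n)$. If a local process holds an $\epsilon$-equilibrium after $k$ iterations with probability at least $3/4$ on every market with equal budgets, then $k\ge m(n-1)/2$.
\end{theorem}

\section{Conclusion and Future Work}

Item-by-item dynamics need only a polylogarithmic dependence on the Hoffman constant. With importance sampling and $m\ge n^4$, they need only polylogarithmically many passes. The order-book rule uses one coordinated computation per stage. We have not optimized constants or run experiments. It remains open whether the term $n^2\sqrt m$ can be reduced, and whether similar bounds hold when buyers arrive one at a time.

\begin{thebibliography}{99}\small
\bibitem{AGOT92} R.~Ahuja, A.~Goldberg, J.~Orlin, R.~Tarjan. Finding minimum-cost flows by double scaling. \emph{Math.\ Program.}, 1992.
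\bibitem{BPT97} D.~Bertsekas, L.~Polymenakos, P.~Tseng. An $\epsilon$-relaxation method for separable convex cost network flow problems. \emph{SIAM J.\ Optim.}, 1997.
\bibitem{BDX11} B.~Birnbaum, N.~Devanur, L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. \emph{EC}, 2011.
\bibitem{Bre08} U.~Brenner. A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. \emph{Oper.\ Res.\ Lett.}, 2008.
\bibitem{CERS18} A.~Chambolle, M.~Ehrhardt, P.~Richt\'arik, C.-B.~Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J.\ Optim.}, 2018.
\bibitem{CJS25} H.~Chen, C.~Jiang, A.~M.-C.~So. Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759.
\bibitem{CKL22} L.~Chen, R.~Kyng, Y.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
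\bibitem{CHTV24} R.~Cole, C.~Hertrich, Y.~Tao, L.~V\'egh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.
\bibitem{EG59} E.~Eisenberg, D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Ann.\ Math.\ Statist.}, 1959.
\bibitem{FQ20} O.~Fercoq, Z.~Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. arXiv:1803.05771.
\bibitem{GK20} Y.~Gao, C.~Kroer. First-order methods for large-scale market equilibrium computation. \emph{NeurIPS}, 2020.
\bibitem{GT90} A.~Goldberg, R.~Tarjan. Finding minimum-cost circulations by successive approximation. \emph{Math.\ Oper.\ Res.}, 1990.
\bibitem{JLSZ26} S.~Jiang, L.~Li, A.~Sidford, C.~Zhang. Two-sparse finite-sum optimization. arXiv:2612.06765.
\bibitem{LHL25} H.~Liu, Y.~Huang, H.~Li, D.~Ge, Y.~Ye. PDHCG: a scalable first-order method for large-scale competitive market equilibrium computation. arXiv:2506.06258.
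\bibitem{NGK23} T.~Nan, Y.~Gao, C.~Kroer. Fast and interpretable dynamics for Fisher markets via block-coordinate updates. \emph{AAAI}, 2023. arXiv:2303.00506.
\bibitem{Shm09} V.~Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. \emph{J.\ Appl.\ Ind.\ Math.}, 2009.
\bibitem{ST83} D.~Sleator, R.~Tarjan. A data structure for dynamic trees. \emph{J.\ Comput.\ Syst.\ Sci.}, 1983.
\bibitem{TN95} T.~Tokuyama, J.~Nakano. Efficient algorithms for the Hitchcock transportation problem. \emph{SIAM J.\ Comput.}, 1995.
\bibitem{ZX17} Y.~Zhang, L.~Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. \emph{JMLR}, 2017.
\end{thebibliography}

\appendix

\section{Block-Coordinate Dynamics for a Regularized Market}

\subsection{Proof of Lemma~\ref{lem:contract}}

Let $X_j=b_j-b_j^\circ$. Let $Y$, $Y'$ and $Y^+$ be the values of $y-y^\circ$ at the start of the iteration, after its first line, and at its end. Let $h_j=b_j^+-b_j$ be the change that item $j$ makes if it is drawn.

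Since $\bar y+B/\tau=y^\circ+s(b^\circ)/\tau$, the first line is equivalent to
\[
(2N-2)(Y'-Y)=-Y'-\tau^{-1}\sum_jX_j .
\]
Take the inner product with $\tau Y'$ and use $2\inp{Y'-Y}{Y'}\ge\|Y'\|^2-\|Y\|^2$. This gives
\begin{equation}\label{eq:c1}
N\tau\|Y'\|^2\le(N-1)\tau\|Y\|^2-\sum_j\inp{Y'}{X_j}.
\end{equation}
With probability $\ell_j/N$ we have $Y^+=Y'-h_j/(2\tau\ell_j)$. Hence
\begin{equation}\label{eq:c2}
N\tau\,\EE\|Y^+\|^2=N\tau\|Y'\|^2-\sum_j\inp{Y'}{h_j}+\sum_j\frac{\|h_j\|^2}{4\tau\ell_j}.
\end{equation}
Next, $y^\circ+Y'-2\sigma_j(\ell_j-1)h_j\in\partial\phi_j(b_j+h_j)$ and $y^\circ\in\partial\phi_j(b_j^\circ)$. Strong convexity of $\phi_j$ gives
\[
\inp{Y'-2\sigma_j(\ell_j-1)h_j}{X_j+h_j}\ge\sigma_j\|X_j+h_j\|^2 .
\]
Because $2\inp{h_j}{X_j+h_j}=\|X_j+h_j\|^2+\|h_j\|^2-\|X_j\|^2$, this reads
\[
\sigma_j\ell_j\|X_j+h_j\|^2\le\sigma_j(\ell_j-1)(\|X_j\|^2-\|h_j\|^2)+\inp{Y'}{X_j+h_j}.
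\]
Let $X_j^+$ be the value of $X_j$ after the iteration. Adding $\sigma_j(N-\ell_j)\|X_j\|^2$ to both sides gives
\begin{equation}\label{eq:c3}
N\sigma_j\EE\|X_j^+\|^2\le(N-1)\sigma_j\|X_j\|^2+\inp{Y'}{X_j+h_j}-\sigma_j(\ell_j-1)\|h_j\|^2 .
\end{equation}
Add \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:c3} for all $j$. The inner products cancel. The coefficient of $\|h_j\|^2$ is negative, since $\tau\sigma_j\ell_j(\ell_j-1)\ge\tau\sigma_j(\ell_j-1)^2=1$. Thus $N\,\EE V^+\le(N-1)V$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Optimality of $T_j(y)$ gives $y-\pi_j\in\partial f_j(T_j(y))$, which is the claimed consistency. The map $T_j=\nabla\phi_j^*$ is monotone and $1/\sigma_j$-Lipschitz. Also $1+\sum_j(\tau\sigma_j)^{-1}\le N^2$. Therefore
\[
\tau\|y-y^\circ\|\le\|r(y)\|\le\tau N^2\|y-y^\circ\| .
\]
At termination this gives $\|\pi_j-\pi^\circ_j\|\le\|y-y^\circ\|\le\zeta$.

Call one execution of both loops a round, and imagine that the rounds continue forever. By Lemma~\ref{lem:contract} and Markov's inequality, round $t$ fails the residual test with probability at most $Qe^{-tK/N}\le Q(4m)^{-t}$. Its second loop misses some item with probability at most $me^{-K/N}\le1/4$, independently across rounds.

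Let $t_0=\lceil\log Q/\log(4m)\rceil$, and let $g\ge1$ be an integer. Suppose the stage lasts more than $t_0+2g$ rounds. Then either one of the rounds $t_0+g+1,\dots,t_0+2g$ fails the residual test, or all of them miss an item. This has probability at most $4^{-g}/3+4^{-g}\le2^{-g}$. So the stage has scale $2K(t_0+2)$. This is $O(N\log Q)$, because $Q\ge m^4$. \qed

\section{Importance Sampling from Order Books}

\subsection{Proof of Lemma~\ref{lem:weights}}

We must show $|d_{ij}|\le w_j$ for all buyers $i$ and items $j$. If $w_j=\Delta$, this follows from \eqref{eq:turnover}. So consider the order-book rule, and suppose the claim fails at item $j$. Then $w_j<\Delta$, so $w_j\ge\sum_{i\ne l}q_j^{il}$. In this proof write $\pi=\pi^\circ$ and $y=y^\circ$, and put $\pi_{0j}=0$.

If $d_{lj}>w_j$ for a buyer $l$, then $\sum_{i\ne l}(-d_{ij})=d_{lj}>\sum_{i\ne l}q_j^{il}$. So some participant $i$ has $-d_{ij}>q_j^{il}$. The case of a buyer with $d_{ij}<-w_j$ is symmetric. In either case we obtain a pair $(i,l)$ with
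\begin{equation}\label{eq:badpair}
\min\{-d_{ij},d_{lj}\}>q_j,\qquad\pi_{lj}-\pi_{ij}>\zeta,
\end{equation}
where $q=q^{il}$. We will show that the marks $q$ total $\Delta$, and that every item $k$ with $q_k>0$ satisfies
\begin{equation}\label{eq:used}
|d_{ik}|+|d_{lk}|\ge q_k .
\end{equation}
Summing over $k$ and using \eqref{eq:turnover} then gives $2\Delta/3\ge\Delta$, a contradiction. We use throughout that $w_k\ge q_k$ and that $(b^\circ,y)$ is consistent with $c-\pi$.

\emph{Case $i,l\ge1$.} By \eqref{eq:badpair}, $b^\circ_{lj}>0$ and $\bar b_{ij}>q_j$. So $j$ is on the list and is not fully marked. Hence the marks total $\Delta$, and every marked $k$ has $c_{lk}-c_{ik}\ge c_{lj}-c_{ij}$. Consistency at $j$ gives
\[
c_{lj}-c_{ij}+y_l-y_i\ge\pi_{lj}-\pi_{ij}>\zeta .
\]
If $b^\circ_{ik}=0$, then $|d_{ik}|=\bar b_{ik}\ge q_k$. Otherwise consistency at $k$ gives
\[
\pi_{lk}-\pi_{ik}\ge c_{lk}-c_{ik}+y_l-y_i>\zeta ,
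\]
so $d_{lk}-d_{ik}>w_k\ge q_k$.

\emph{Case $i=0$.} The marks total $\Delta$ by definition. From $p_j^\circ-\bar p_j>q_j$ we get $\log p_j^\circ>c_{lj}+\lambda$. Since $b_{lj}^\circ>0$,
\[
y_l=\log p_j^\circ-c_{lj}+\pi_{lj}>\lambda+\zeta .
\]
For marked $k$, consistency gives $\log p_k^\circ-c_{lk}+\pi_{lk}\ge y_l>\lambda+\zeta$. If $\pi_{lk}>\zeta$, then $d_{lk}>w_k$. Otherwise $p_k^\circ>e^{c_{lk}+\lambda}=\bar p_k+q_k$. Both alternatives give \eqref{eq:used}.

\emph{Case $l=0$.} Here $\bar b_{ij}>q_j$. So $s_i(\bar b)>\Delta$, the marks total $\Delta$, and $q_j=(\bar p_j-e^{c_{ij}+\lambda})^+$. From $\bar p_j-p_j^\circ>q_j$ we get $\log p_j^\circ<c_{ij}+\lambda$. Hence
\[
y_i\le\log p_j^\circ-c_{ij}+\pi_{ij}<\lambda-\zeta .
\]
Let $k$ be marked. If $b^\circ_{ik}=0$, then $|d_{ik}|\ge q_k$. Otherwise $\log p_k^\circ-c_{ik}+\pi_{ik}=y_i<\lambda-\zeta$. Then either $\pi_{ik}<-\zeta$, so that $-d_{ik}>w_k$, or $p_k^\circ<e^{c_{ik}+\lambda}\le\bar p_k-q_k$. Again \eqref{eq:used} holds. \qed

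\subsection{An efficient implementation}\label{app:impl}

Assume $m\ge n$. We store $s(b)$ and update it in $O(n)$ operations per iteration. To solve \eqref{eq:bid}, sort the at most $n$ values of $\log p$ at which a bid vanishes, and find the interval containing the solution. On that interval the equation has the form $p+\alpha\log p=\alpha'$ with $\alpha>0$, which one evaluation of the Lambert function solves. The response $T_j(y)$ is given by the same formula with $\ell_j$ replaced by $1$. A draw costs $O(\log m)$.

To cancel cycles, insert the positive entries of $b$ one at a time into a forest on the buyers and items. When an entry closes a cycle, add and subtract a common amount alternately around the cycle until some entry vanishes. Row and column sums are unchanged, and the support shrinks. With dynamic trees \cite{ST83}, the total cost is $O(nm\log m)$.

The center then has fewer than $n+m\le2m$ positive entries. Each appears on fewer than $n$ lists, so all the lists can be built and sorted in $O(nm\log m)$ operations. Each of the at most $2n$ equations for $\lambda$ is monotone and piecewise linear in $e^\lambda$, with $O(m)$ breakpoints, and costs $O(m\log m)$. A stage has at least $m$ iterations. The amortized cost is therefore $O(n\log m)$ per iteration.

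\section{Block-Coordinate Scaling Algorithm}

\subsection{Proof of Lemma~\ref{lem:flow}}

Give buyer $i$ the label $z_i=y_i^\circ-\hat y_i$, item $j$ the label $t_j=\log(p_j^\circ/\bar p_j)$, and the seller the label $0$. Send $d_{ij}$ from buyer $i$ to item $j$, send $p_j^\circ-\bar p_j$ from item $j$ to the seller, and send $\tau z_i$ from buyer $i$ to the seller. A negative amount travels in the opposite direction.

All flow moves to strictly smaller labels. For arcs at the seller this is immediate. If $d_{ij}>0$, then $b_{ij}^\circ>0$, and
\[
\log p_j^\circ=c_{ij}-\sigma_jd_{ij}+y_i^\circ<c_{ij}+\hat y_i+z_i\le\log\bar p_j+z_i ,
\]
so $t_j<z_i$. If $d_{ij}<0$, then $\bar b_{ij}>0$, and
\[
\log p_j^\circ\ge c_{ij}-\sigma_jd_{ij}+y_i^\circ>c_{ij}+\hat y_i+z_i=\log\bar p_j+z_i ,
\]
so $t_j>z_i$. Hence the flow is acyclic.

The net outflow is zero at each item, $-\hat r_i$ at buyer $i$, and $\sum_i\hat r_i$ at the seller. So the flow decomposes into simple paths of total value at most $\|\hat r\|_1$. Each path uses at most two arcs at any node, which proves the claim. \qed

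\subsection{Proof of Lemma~\ref{lem:prox}}

Fix $b^*\in\mathcal B^*$, and write $p=p(b)$ and $s=s(b)$. Give buyer $i$ the label $z_i=y_i-y_i^*$ and item $j$ the label $t_j=\log(p_j/p_j^*)$. Draw an arc $i\to j$ if $b^*_{ij}>0$, and an arc $j\to i$ if $b_{ij}>0$. The two consistency conditions give $t_j\ge z_i-\delta$ in the first case and $z_i\ge t_j-\delta$ in the second. A simple path has at most $2n$ arcs, so the label falls by at most $2n\delta$ along it. Put $\xi=\|z\|_\infty-2n\delta$. We may assume $\xi>0$.

Suppose some buyer has label $\|z\|_\infty$. Let $I$ and $J$ be the buyers and items reachable from her. All their labels are at least $\xi$. Under $b$, only buyers in $I$ bid on $J$. Under $b^*$, the buyers in $I$ bid only on $J$. Hence
\[
\sum_Is_i\ge\sum_Jp_j\ge e^\xi\sum_Jp_j^*\ge e^\xi\sum_IB_i .
\]
By hypothesis, $s_i\le B_i+\tau(2R-\xi)$ on $I$. Therefore $(e^\xi-1)\uB\le\tau(2R-\xi)$.

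Otherwise some buyer has label $-\|z\|_\infty$. Let $I$ and $J$ be the buyers and items from which she is reachable. All their labels are at most $-\xi$. Under $b$, the buyers in $I$ bid only on $J$. Under $b^*$, only buyers in $I$ bid on $J$. Hence
\[
\sum_Is_i\le\sum_Jp_j\le e^{-\xi}\sum_Jp_j^*\le e^{-\xi}\sum_IB_i .
\]
Now $s_i\ge B_i-\tau(2R-\xi)$ on $I$, so $(1-e^{-\xi})\uB\le\tau(2R-\xi)$.

In both cases $\uB\,\xi/(1+\xi)\le\tau(2R-\xi)$. This gives first $\xi\le2R$, and then $\xi\le2R(1+2R)\tau/\uB$. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}

The bounds on $u_i^*$ give $\|\bar y-y^*\|_\infty\le\log(1/\uB)\le R_0$ initially. Part (i) carries the hypothesis $\|\bar y-y^*\|_\infty\le R$ to the next phase, so we may assume it.

\emph{(i)} Consider any stage after which the attempt is not abandoned. Its output $(b,y)$ is consistent with the updated $c$, and
\begin{equation}\label{eq:inv}
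\|c-a\|_\infty\le2S\zeta=\frac R{8n},\qquad\|s(b)-B+\tau(y-\bar y)\|_\infty\le\tau\zeta .
\end{equation}
Lemma~\ref{lem:prox} applies and gives $\|y-y^*\|_\infty\le9R/4$. In the last stage $(1+2R)\tau_*/\uB\le1/8$, so it gives $\|y-y^*\|_\infty\le R/2$.

For the last stage, \eqref{eq:inv} now yields
\[
|s_i(b)-B_i|\le2\tau_*R\le B_i\min\{R,1\}/12 .
\]
Thus $\|b\|_1\le2$ and $|\log(s_i(b)/B_i)|\le R/8$. We have $\log p_j(b)=\max_i(c_{ij}+y_i)$ and $\log p_j^*=\max_i(a_{ij}+y_i^*)$, and these differ by at most $5R/8$. Finally, consistency gives
\[
u_i(x)=e^{-y_i}\sum_jb_{ij}e^{a_{ij}-c_{ij}},\qquad\text{while}\qquad u_i^*=e^{-y_i^*}B_i .
\]
So $|\log(u_i(x)/u_i^*)|\le R/2+R/8+R/8\le R$.

\emph{A reference pair.} For each stage we choose a pair $(\hat b,\hat y)$ that is consistent with its input $c$. In the first stage, $\hat b$ is the point of $\mathcal B^*$ nearest to $\bar b$, and $\hat y=y^*$. In a later stage, $\hat b=\bar b$ and $\hat y$ is the previous output. Put $\hat r=s(\hat b)-B+\tau(\hat y-\bar y)$. Then
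\begin{equation}\label{eq:ref}
\|\hat y-\bar y\|_\infty\le13R/4,\qquad\|\hat r\|_\infty\le4\tau R .
\end{equation}
In the first stage we even have $\|\hat r\|_\infty\le\tau R$. In a later stage, \eqref{eq:inv} held with $2\tau$ in place of $\tau$, so $\|\hat r\|_\infty\le2\tau\zeta+13\tau R/4\le4\tau R$.

\emph{(ii)} By Lemmas~\ref{lem:stage} and~\ref{lem:weights}, it is enough to check \eqref{eq:turnover} in each stage. In a later stage, Lemma~\ref{lem:flow} bounds every turnover by $8n\tau R=\Delta/3$.

In the first stage, $S\ge S^*$ implies $mD\le\tau R$. Let $\hat d$ be the displacement for problem \eqref{eq:stage} with center $\hat b$, keeping $\sigma$ and all other data fixed. By Lemma~\ref{lem:flow}, its turnovers are at most $2n\tau R$. The map from the center to the solution of \eqref{eq:stage} is a proximal map in the norm $\|\cdot\|_\sigma$. So the map from the center to the displacement is nonexpansive in that norm. Since $\max_j\sigma_j\le m\min_j\sigma_j$,
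\[
\|d-\hat d\|_1\le\sqrt{nm}\,\|d-\hat d\|\le m\sqrt n\,D\le n\tau R ,
\]
where the norms run over the buyers' rows. The seller's row is minus the sum of those rows, so it also changes by at most $n\tau R$ in $\ell_1$ norm. Every turnover of $d$ is therefore at most $3n\tau R\le\Delta/3$.

\emph{(iii)} Since $\Delta/(\tau\zeta)=384n^2S$,
\[
N=m+n\sqrt{384S}\sum_j\sqrt{w_j/\Delta}.
\]
The sum equals $m$ under the uniform rule. Under the order-book rule it is at most $\sqrt{2mn^2}$, by Cauchy--Schwarz. So $N=O(\Gamma\sqrt S)$ in both cases.

It remains to bound $V_0$. Let $z=y^\circ-\hat y$. We have $\hat y\in\partial f_j(\hat b_j)$ and $y^\circ-\sigma_jd_j\in\partial f_j(b_j^\circ)$. Monotonicity and the identity $s(b^\circ)-s(\hat b)=-\hat r-\tau z$ give
\[
\sum_j\sigma_j\inp{d_j}{b_j^\circ-\hat b_j}\le-\inp z{\hat r}-\tau\|z\|^2\le\frac{\|\hat r\|^2}{2\tau}-\frac\tau2\|z\|^2 .
\]
The left side is at least $\frac12\|d\|_\sigma^2-\frac12\|\bar b-\hat b\|_\sigma^2$. Hence
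\[
\|d\|^2_\sigma+\tau\|z\|^2\le\|\hat r\|^2/\tau+\|\bar b-\hat b\|_\sigma^2 .
\]
Using \eqref{eq:ref} and $\sigma_j\le m/\tau$, we get
\[
V_0\le\|d\|_\sigma^2+2\tau\|z\|^2+2\tau\|\hat y-\bar y\|^2\le64n\tau R^2+\frac{2m}\tau\|\bar b-\hat b\|^2 .
\]
Since $R/\zeta=16nS$, it follows that
\begin{equation}\label{eq:Q}
\log Q=O\Big(\log(nmS)+\log\Big(1+\frac{\|\bar b-\hat b\|}{\tau R}\Big)\Big).
\end{equation}
The last logarithm is at most $S^*$ in the first stage, and it is zero in later stages. Lemma~\ref{lem:stage} now gives (iii).

By (ii), all attempts have $S<2S^*$. So there are at most $4S^*$ stages, and the sum of $\sqrt S$ over the attempts is $O(\sqrt{S^*})$. A stage of scale $U$ has expected length at most $2U$. Summing (iii) proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:dist}}

Let $i$ be a buyer with budget $\uB$. Take an optimal allocation, and lower one of her positive entries by a small $t>0$. The utility vector moves by at most $t\|v_i\|_\infty$. Every optimal allocation has column sums equal to one, so the new point is at distance at least $t/\sqrt n$ from all of them. Thus $\theta^2\ge1/(n\|v_i\|_\infty^2)$, and
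\[
\kappa\ge\frac{\|v_i\|_\infty^2}{\uB\|v_i\|_1^2}\cdot\frac1{n\|v_i\|_\infty^2}\cdot\frac{\|v_i\|_1^2}{\uB}=\frac1{n\uB^2}\ge\frac1\uB\ge n .
\]
Also $L_{\max}\ge1/m^2$ and $\|u^*\|^2\le\sum_l\|v_l\|_1^2\le1/\mu$. Hence $\theta\|u^*\|\le m\sqrt\kappa$.

Write $b=b^{\rm out}$. Since $\|b\|_1\le2$, we have $D\le3$. This also proves $D\le12Rm\sqrt\kappa$ when $R>1/4$.

Now let $R\le1/4$. This is not the first phase, so $b$ is a $2R$-equilibrium. Let $x$ be its allocation. Since $e^{2R}-1\le3R$,
\[
\|p(b)-p^*\|_1\le3R,\qquad\|s(b)-B\|_1\le3R,\qquad\|u(x)-u^*\|\le3R\|u^*\| .
\]
Some optimal $x^*$ therefore has $\|x-x^*\|\le3Rm\sqrt\kappa$. We have
\[
b_{ij}-p_j^*x_{ij}^*=(p_j(b)-p_j^*)x_{ij}+p_j^*(x_{ij}-x^*_{ij}),
\]
so $D\le3R+3Rm\sqrt\kappa\le12Rm\sqrt\kappa$.

Finally, let $R<\gamma/4$. By the previous phase, $(b,\bar y)$ is consistent with some $c$ satisfying $\|c-a\|_\infty\le R/4$. If $b_{ij}>0$, then
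\[
0\le\log p_j^*-a_{ij}-y_i^*\le2R+R/4+R<\gamma ,
\]
so this slack is zero. Fix $b^*\in\mathcal B^*$, and regard $b-b^*$ as a flow from buyers to items. Decompose it, respecting signs, into cycles and simple paths from nodes with excess to nodes with deficit. The paths have total value $\frac12(\|s(b)-B\|_1+\|p(b)-p^*\|_1)\le3R$, and each has at most $2n$ edges.

Add the cycles to $b^*$. The result lies entrywise between $b^*$ and $b$, has spending $B$ and prices $p^*$, and is supported on edges of zero slack. So it belongs to $\mathcal B^*$. It differs from $b$ only by the paths, which gives $D\le6nR$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(a)} By Lemma~\ref{lem:dist}, every phase has $S^*=O(\log(m\kappa))$. By Lemma~\ref{lem:phase}, there are deterministic numbers
\[
M=O(\log(m\kappa)),\qquad U=O(\Gamma\log^{3/2}(m\kappa))
\]
such that each phase has at most $M$ stages, and each stage has scale $U$.

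Let $Z_t$ be the total length of the first $t$ phases. Since $\EE[(4/3)^G]=2$, conditioning on the stages in turn gives $\EE[(4/3)^{Z_t/U}]\le2^{tM}$. Take $t=\lfloor k/(5MU)\rfloor$. Since $\log_2(4/3)>2/5$, Markov's inequality gives $\Pr[Z_t>k]\le2^{-k/(5U)}$.

The gap of the posted allocation is always at most $R_0$. It is at most $2R_02^{-t}$ once $t$ phases are complete. Therefore
\[
\EE[F(x^k)]-F^*\le2R_02^{-t}+R_02^{-k/(5U)}\le5R_0\,2^{-k/(5MU)} .
\]
This is the claim, with $\rho=1-2^{-1/(5MU)}$.

\emph{(b)} By Lemma~\ref{lem:phase}(i), it is enough to finish the first phase with $R\le\epsilon$. All phases up to that one have $R>\epsilon/2$.

Among them, $O(\Lambda_\epsilon)$ phases have $R\ge\gamma/4$. For these, $R\ge\max\{\epsilon,\gamma\}/4$ and $D\le3$, so $S^*=O(\Lambda_\epsilon)$. Each takes $O(\Gamma\Lambda_\epsilon^{3/2}\log(nm\Lambda_\epsilon))$ expected iterations.

The other phases have $\epsilon/2<R<1/4$, so there are at most $\log_2(1/\epsilon)$ of them. For these, $D\le6nR$ and $n\le1/\uB$, so $S^*=O(\Lambda)$. Each takes $O(\Gamma\Lambda^{5/2})$ expected iterations. Adding the two groups gives the bound. \qed

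\section{Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:slow}}

Let $g=8\epsilon$, $v_{11}=v_{22}=1+g$ and $v_{12}=v_{21}=1$. Then $F^*=-\log(1+g)$ and $F(x^0)-F^*\le g/2$.

\bcdeg\ takes projected gradient steps of size $1/L_j$ on a smooth extension of $F$. Here $L_j\ge1/2$ is a Lipschitz constant for block $j$ \cite[Lemma~1]{NGK23}. The extension agrees with $F$ at $x^0$ and has the same minimum \cite[Lemma~1]{GK20}. Each step decreases it by at least $\frac{L_j}2\|x^{t+1}-x^t\|^2$. Hence $\sum_t\|x^{t+1}-x^t\|^2\le2g$, and
\[
\|x^k-x^0\|^2\le2kg\le1/4\qquad\text{for }k\le1/(8g).
\]
The columns of $x^k$ sum to one, so $x^k_{11}+x^k_{22}-1\le\|x^k-x^0\|\le1/2$. The average of the two utilities is thus at most $1+3g/4$. By concavity of the logarithm,
\[
F(x^k)-F^*\ge\log\frac{1+g}{1+3g/4}\ge\frac{g/4}{1+g}\ge\epsilon .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

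\emph{Upper bound.} Use the uniform rule, and stop after the first phase with $R\le\epsilon$. In each phase make one attempt, with
\[
S=1+\lceil\log_2(1+6m/(\epsilon\tau_*))\rceil .
\]
In each stage run one round, with $K=\lceil CN\log(nmS)\rceil$ for a large absolute constant $C$. Omit all tests. The schedule now depends only on $n,m,\uB,\epsilon$. Buyer $i$ stores $y_i$, $\bar y_i$ and her spending under the current and recorded bids. Item $j$ stores its columns. So the process is local.

Suppose all the omitted tests so far would have passed. Then $D\le3$ and $R>\epsilon/2$, so $S\ge S^*$, and \eqref{eq:Q} gives $Q\le(nmS)^{O(1)}$. As in the proof of Lemma~\ref{lem:stage}, the next stage fails its stopping test with probability at most $(Q+m)e^{-K/N}\le1/(4S^2)$. If it passes that test, it also passes the test on $\pi$, by Lemma~\ref{lem:phase}(ii).

There are at most $S$ phases, and so at most $S^2$ stages. The process therefore succeeds with probability at least $3/4$. It uses $O(mnS^{5/2}\log(nmS))=\tilde O(mn)$ iterations.

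\emph{Lower bound.} We use the standard argument that information crosses a path one edge at a time. Number the items $0,\dots,m-1$, and let $t\in\{1/2,1\}$. Item $0$ is worth $t$ to buyer $1$. For $1\le j<n$, item $j$ is worth $1$ to buyers $j$ and $j+1$. Each of the last $m-n$ items is worth $1/(m-n)$ to buyer $n$. All other values are zero, and all budgets are $1/n$.

Price each item at its value divided by $n+t$. For $1\le j<n$, give buyer $j$ the share $1-t(1-j/n)$ of item $j$, and give the rest to buyer $j+1$. Give every other item to the only buyer who values it. Each buyer then receives value $1+t/n$ and spends $1/n$, so this is an equilibrium. The log-price of the last item differs between the two markets by
\[
\log\frac{n+1}{n+1/2}\ge\frac1{3n}>2\epsilon .
\]

Run the process on both markets with the same draws and the same shared randomness. Start a counter at $h=1$. While $h<n$, increase it by one whenever item $h$ is drawn. By induction, as long as $h<n$, the states in the two runs can differ only at buyers $1,\dots,h$ and items $0,\dots,h-1$. So both runs can succeed only if $h=n$.

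Both runs succeed with probability at least $1/2$. After $k$ iterations, $\EE[h-1]\le k/m$. Markov's inequality gives $1/2\le k/(m(n-1))$. \qed

\end{document}
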